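# Logistic Regression Nearly Attains the Best Linear PPV-Constrained Rule for a Rare Disease, Given Enough Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

Osom et al. (2026) construct linear biomarker rules by directly maximizing the true positive rate (TPR) under a positive predictive value (PPV) constraint, because a misspecified logistic regression can miss the best linear rule. We determine how much logistic regression loses when the disease is rare. Let $\kappa$ be the ratio of the required PPV odds to the prevalence odds, and let $L=\log\kappa$. We assume that the markers have uniformly curved log-densities, in any dimension, and we assume no model linking cases to controls. With $r$ controls per case, the loss in TPR is at most of order $L^{-1/2}+L^{-3/2}\{\log(\kappa/r)\}_+^2$. For binormal markers we obtain the leading constant. A cohort fit is thus asymptotically optimal among linear rules, whereas the TPR of a case-control fit with a fixed sampling ratio can tend to zero. We also prove a finite-sample version with PPV control and a lower bound for all procedures. Vanishing loss is achievable if and only if the number of controls is at least $\kappa\exp\{-o(L^{3/4})\}$, and ordinary logistic regression attains this threshold.

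## 1 Introduction

Screening for a rare cancer is feasible only if enough of the patients referred for work-up have the disease. Osom et al. (2026) express this as a lower bound $\alpha$ on the PPV and seek the linear rule with the largest TPR. Their method, DOOLR, follows Meisner et al. (2021) in optimizing a smooth, nonconvex approximation of the zero-one loss. Its main competitor is the Standard approach, which fits a logistic regression and then chooses a cutoff. The argument for DOOLR is that the Standard approach can converge to the wrong combination. This leaves open how much TPR the wrong combination costs in the motivating regime, where the prevalence is far below $\alpha$.

Existing guarantees do not settle the question. Convex losses can perform badly for arbitrary distributions (Ben-David et al., 2012). They recover the right direction in single-index models with elliptical covariates (Li and Duan, 1989). Frei et al. (2021) and Ji et al. (2022) bound the misclassification rate of misspecified logistic regression, but lose at least a constant factor against the best linear rule. In screening, such a bound can be met by referring nobody.

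The closest work is that of Owen (2007), extended by Glasserman and Li (2021). Owen showed that, for fixed cases and infinitely many controls, the logistic slope converges to the exponential tilt that moves the control mean to the case mean. The same tilt governs error exponents of restricted tests (Unnikrishnan et al., 2011), and it is the reference direction in our proofs. It is also known that case-control sampling changes only the intercept of a correct model (Prentice and Pyke, 1979), but changes the slope of a misspecified one (Fithian and Hastie, 2014). These results describe limiting coefficients or exponents. To our knowledge, the resulting loss of TPR at a prescribed PPV has not been determined.

In this paper, we determine its order over a nonparametric class. With at least $\kappa$ controls per case, direct optimization can gain at most $O(L^{-1/2})$, uniformly in the dimension. With far fewer controls per case, logistic regression can lose all of its TPR. When the total number of controls is far below $\kappa$, every procedure suffers, and logistic regression is minimax rate-optimal given enough cases.

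Section 2 defines the loss and the estimator. Section 3 gives the upper and lower bounds, and Section 4 gives the exact expansion for binormal markers. Section 5 is a discussion. Proofs are in the appendices.

## 2 Methodology

### 2.1 PPV-constrained benefit of a combination

Let $D\in\{0,1\}$ denote disease status, $p_1$ the prevalence, and $X\in\mathbb R^d$ the markers. Write $P_k$, $E_k$ and $\mu_k$ for the law, expectation and mean of $X$ given $D=k$. Put
$$\kappa=\frac{\alpha(1-p_1)}{(1-\alpha)p_1},\qquad L=\log\kappa .$$
A rule has $\mathrm{PPV}\ge\alpha$ exactly when its false positive rate (FPR) is at most $\mathrm{TPR}/\kappa$. The benefit of a unit vector $w$ is
$$V(w)=\sup\{P_1(w^TX>t):\ P_0(w^TX>t)\le e^{-L}P_1(w^TX>t)\},$$
with $V(w)=0$ if no cutoff is feasible. The target of DOOLR is $V^*=\sup_wV(w)$. The regret
$$\operatorname{Reg}(w)=V^*-V(w)$$
is therefore the most that any linear rule can gain over the combination $w$.

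### 2.2 Estimation by the Standard approach

Logistic regression with $r$ controls per case minimizes
$$E_1\log(1+e^{-f(X)})+rE_0\log(1+e^{f(X)})\tag{1}$$
over affine functions $f$. Let $w_r$ be the slope of the minimizer, scaled to unit length. Given independent samples of $n_1$ cases and $n_0$ controls, with $n=n_0+n_1$, define $\hat w_r$ by using sample averages in (1). The ordinary maximum likelihood estimator has $r=n_0/n_1$, and other values of $r$ correspond to class weights. We summarize the design by
$$\Delta=\log(\kappa/r).$$
A cohort has $r=(1-p_1)/p_1$, so $\Delta=\operatorname{logit}\alpha$ at every prevalence.

For any affine $f$, let $\pi=1/(1+e^{-f})$ and
$$G=E_1(1-\pi),\qquad m_1=\frac{E_1\{(1-\pi)X\}}{G},\qquad m_0=\frac{E_0(\pi X)}{E_0\pi}.$$
The score equations for (1) are
$$G=rE_0\pi,\qquad m_0=m_1.\tag{2}$$

The required cutoff may lie beyond every observed control. We therefore extrapolate the logarithm of the control survival function, in the spirit of Weissman (1978). Let $\tau$ be a lower bound for $V^*$, and set
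$$F=\tau/(2\kappa),\qquad j=\max\{\lceil d\log^2n\rceil,\lfloor n_0F/2\rfloor\},\qquad J=\lceil e^{\sqrt L}\rceil .$$
Let $t_2$ and $t_1$ be the $j$th and $(jJ)$th largest control values of $\hat w_r^TX$. The cutoff is
$$\hat t=t_2+(t_2-t_1)\frac{[\log\{2j/(n_0F)\}]_+}{\log(J/4)}.\tag{3}$$

## 3 Theoretical properties

Fix $B>1$ and $\tau\in(0,1/2)$. We use the following conditions.

- **(A1)** $P_0$ has density $e^{-U_0}$ with $B^{-1}I\preceq\nabla^2U_0\preceq BI$.
- **(A2)** $P_1$ has density $e^{-U_1}$ with $B^{-1}I\preceq\nabla^2U_1\preceq BI$.
- **(A2′)** Under $P_1$, every projection $w^TX$ with $|w|=1$ has variance at most $B$ and density at most $B$.
- **(A3)** $\tau\le V^*\le1-\tau$.

Conditions (A1) and (A2) impose Gaussian-type tails. They allow skewness, dependence and unequal covariances, and they do not require linear log-odds. Our procedure is affine equivariant, so the conditions need only hold in some unknown common coordinate system. Condition (A2′) is weaker than (A2), up to the value of $B$, and allows multimodal or heavy-tailed cases. Condition (A3) says that the best linear rule is neither useless nor perfect.

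Throughout, $c$ and $C$ are positive constants depending only on $(B,\tau)$, and in particular not on $d$. They may change between occurrences, and $L$ is assumed to exceed such a constant.

**Theorem 1.** *Assume (A1) and (A3), and let $\varepsilon=L^{-1/2}+L^{-3/2}\Delta_+^2$.*

*a) Under (A2), for every $r>0$,*
$$\operatorname{Reg}(w_r)\le C\varepsilon .$$
*Moreover, $\operatorname{Reg}(w_r)\le CL^{-1/2}\log(e/G)$, where $G$ is evaluated at the minimizer of (1).*

*b) Under (A2), suppose that $\Delta\le L^{3/4}$ and*
$$\min(n_1,n_0/r)\ge Cd^2(\log n)^2\exp(C\Delta_+^2/L).$$
*With probability at least $1-1/n$, the logistic fit exists, $\operatorname{Reg}(\hat w_r)\le C\varepsilon$, and the rule $1\{\hat w_r^TX>\hat t\}$ has $\mathrm{TPR}\ge V^*-C\varepsilon$ and $\mathrm{FPR}\le F$. In particular, its PPV is at least $\alpha$ once $C\varepsilon\le\tau/2$.*

*c) Under (A2′) in place of (A2), if $\Delta\le c\sqrt L$, then $\operatorname{Reg}(w_r)\le CL^{-1/4}$.*

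The proof shows that regret is governed by the squared angle between $w$ and Owen's tilt. The score equations make that angle $O\{\sqrt{\log(e/G)/L}\}$. When controls are scarce, $G$ is small, so the fit is driven by a few atypical cases and the angle can be large.

For a cohort and $\alpha\le1/2$, we have $\Delta_+=0$. A single logistic score then has regret $O(L^{-1/2})$ at every such PPV target satisfying (A3). The next result shows that no other loss function removes the need for controls.

**Theorem 2.** *Let $d\ge2$ and $\Delta_0=\log(\kappa/n_0)\ge C\sqrt L$. There are one case distribution and two control distributions, each pair satisfying (A1)–(A3), with the following property. For any unit vector $\tilde w$ computed from $n_0$ controls and any number of cases, under at least one pair,*
$$\operatorname{Reg}(\tilde w)\ge c\min\{1,\ L^{-3/2}\Delta_0^2\}$$
*with probability at least $1/3$.*

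The two bounds match. Fix $d$, let $C\sqrt L\le\Delta_0\le L^{3/4}$, and fit an unweighted logistic regression with, for example, $n_1=\lceil e^{\Delta_0}\rceil$ cases. Then $\Delta=2\Delta_0+o(1)$, Theorem 1(b) applies for large $L$, and the regret is $O(L^{-3/2}\Delta_0^2)$. Surplus controls can always be discarded. Hence, given enough cases, regret can tend to zero uniformly over the class if and only if
$$n_0\ge\kappa\exp\{-o(L^{3/4})\}.$$

## 4 Binormal markers

Let $P_k=N(\mu_k,\Sigma_k)$. Admissible linear rules in this model were described by Anderson and Bahadur (1962). Define
$$\theta^*=\Sigma_0^{-1}(\mu_1-\mu_0),\qquad \nu^2=\theta^{*T}\Sigma_1\theta^*,\qquad
\rho=\frac{\theta^{*T}\Sigma_1\Sigma_0^{-1}\Sigma_1\theta^*}{\nu^2}-\frac{\nu^2}{\theta^{*T}\Sigma_0\theta^*}.$$
Here $\rho\ge0$, with equality exactly when $\Sigma_1\theta^*$ is parallel to $\Sigma_0\theta^*$. Under our conditions, $\nu\asymp\sqrt L$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $z=\Phi^{-1}(V^*)$ and $\psi(u)=\phi(u)/\Phi(-u)$.

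**Theorem 3.** *Consider binormal models of any dimension satisfying (A1)–(A3), with $L\to\infty$.*

*a) If $|\Delta|=O(L^{3/4})$, then*
$$\Phi^{-1}\{V(w_r)\}=z-\frac{\rho}{2\nu}\Big\{\psi\Big(z+\frac\Delta\nu\Big)-z\Big\}^2+o\Big(\frac{1+\Delta^2/L}{\sqrt L}\Big).\tag{4}$$

*b) If $\rho$ is bounded away from zero and $\Delta/L^{3/4}\to\infty$, then $V(w_r)\to0$.*

Since $\psi(u)>u$, part (a) shows that both terms of $\varepsilon$ are necessary. For a cohort with fixed $\alpha$, the largest possible gain from direct optimization is
$$\operatorname{Reg}(w_r)=\frac{\rho\,\phi(z)\{\psi(z)-z\}^2}{2\nu}+o(L^{-1/2}).$$

Part (b) includes every fixed case-control ratio. Because $V(w_r)$ already uses the best cutoff, no intercept adjustment repairs this loss. Weighting the controls so that $r=\kappa$ does repair it, under the sample-size condition of Theorem 1(b).

For a sense of scale, a PPV of 10% at prevalence $10^{-4}$ gives $L\approx7$. Take $z=1$, $\rho=0.45$ and $\nu=4.7$. The leading term of (4) then gives a TPR loss of about 0.3 percentage points when $r=\kappa$, and about 4 points when $r=1$. These figures omit the remainder and are not simulation results.

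## 5 Discussion

Under our conditions, the sampling design matters more than the choice between logistic loss and direct optimization. The PPV target supplies a design rule: use about $\kappa$ controls per case, or more. Theorem 2 limits how far the number of controls can be reduced by any method.

There are three limitations. First, convergence is logarithmic in $\kappa$, and the constants in Theorem 1 are not explicit. The pancreatic cancer analysis of Osom et al. has $L\approx1.5$, so our results give no numerical guarantee there. Second, (A1) excludes contaminated controls, for which their simulations show a clear advantage of DOOLR. Third, we measure TPR at a fixed PPV. A vanishing TPR difference is compatible with a constant-factor difference in false positives at a fixed TPR.

## Appendix A (Tails and regret)

Translate so that $\mu_0=0$. Call a density $e^{-U}$ *regular* if $U-|x|^2/(2B)$ is convex and $U-B|x|^2/2$ is concave. Exponential tilts preserve regularity. So do orthogonal projections, since marginals of log-concave functions are log-concave (Prékopa, 1973) and integrals of log-convex functions are log-convex.

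Compare a regular density in one or two dimensions with Gaussians centered at its mode. This shows that its mean is within $C$ of its mode, and that its centered version satisfies
$$ce^{-C|u|^2}\le g(u)\le Ce^{-c|u|^2}.\tag{5}$$

Let $K(\theta)=\log E_0e^{\theta^TX}$ and $dQ_\theta=e^{\theta^Tx-K(\theta)}dP_0$. The law $Q_\theta$ has mean $\nabla K(\theta)$ and covariance $\nabla^2K(\theta)$, so (5) gives $cI\preceq\nabla^2K\preceq CI$. The convex conjugate $\Lambda$ of $K$ satisfies bounds of the same form. Both functions and their gradients vanish at zero. Define
$$\theta^*=\nabla\Lambda(\mu_1),\qquad\sigma=|\theta^*|,\qquad w^*=\theta^*/\sigma,\qquad y=L-\tfrac12\log L .$$
For a unit vector $w$, put
$$t(w)=\min_{\lambda>0}\frac{K(\lambda w)+y}{\lambda},\qquad M(w)=w^T\mu_1-t(w),\qquad T(w)=P_1\{w^TX>t(w)\}.$$

**Lemma 1.** *Assume (A1) and (A2′). The minimizing $\lambda$ satisfies $\lambda\asymp\sqrt L$, and for all real $s$,*
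$$ce^{-L-\lambda s-Cs^2}\le P_0\{w^TX>t(w)+s\}\le Ce^{-L-\lambda s}.\tag{6}$$
*Consequently, $V(w)\le T(w)+C/\sqrt L$. If $T(w)\ge\tau'>0$, then also $V(w)\ge T(w)-C/\sqrt L$, with $C$ depending on $\tau'$.*

*Proof.* We use the change of measure of Bahadur and Ranga Rao (1960). Write $k(\lambda)=K(\lambda w)$. The minimizer satisfies $t(w)=k'(\lambda)$ and
$$y=\lambda k'(\lambda)-k(\lambda)=\int_0^\lambda uk''(u)\,du,$$
so $\lambda\asymp\sqrt L$. Under $Q_{\lambda w}$, the variable $w^TX-t(w)$ has a centered regular density $g$. The probability in (6) equals $e^{-y}\int_s^\infty e^{-\lambda u}g(u)\,du$. Now use (5) and $e^{-y}/\lambda\asymp e^{-L}$, restricting the integral to $[s,s+1/\lambda]$ for the lower bound.

A feasible cutoff has FPR at most $e^{-L}$, so by (6) it is at least $t(w)-C/\sqrt L$. Conversely, the cutoff $t(w)+C/\sqrt L$ has FPR at most $\tau'e^{-L}/2$, and TPR at least $\tau'/2$ for large $L$. The density bound in (A2′) gives both claims. ∎

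**Lemma 2.** *Assume (A1), (A2′) and (A3). Then $\sigma\asymp\sqrt L$, and $\zeta=\{\Lambda(\mu_1)-y\}/\sigma$ satisfies $|\zeta|\le C$. With $\delta=|w-w^*|$,*
$$\zeta-C\sigma\delta^2\le M(w)\le\zeta+C/\sigma-c\sigma\delta^2.\tag{7}$$
*If (A2) holds, then*
$$c\min(1,\sigma\delta^2)-C/\sigma\le\operatorname{Reg}(w)\le C(\sigma\delta^2+1/\sigma).\tag{8}$$

*Proof.* Lemma 1 and (A3) give $\tau/2\le\sup_wT(w)\le1-\tau/2$. By Chebyshev's inequality, $|\sup_wM(w)|\le C$. By Lagrange duality, $t(\cdot)$ is the support function of $\{\Lambda\le y\}$. Thus $|\sup_wM(w)|$ is the distance from $\mu_1$ to the boundary of that set. Since $\Lambda(x)\asymp|x|^2$ and $|\nabla\Lambda(x)|\asymp|x|$, the claims about $\sigma$ and $\zeta$ follow. We also obtain $|\mu_1|\asymp\sqrt L$.

Inequality (7) uses only these two claims and (A1). We have
$$M(w)=\max_{\lambda>0}\frac{\lambda w^T\mu_1-K(\lambda w)-y}{\lambda},$$
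$$\Lambda(\mu_1)-\{\lambda w^T\mu_1-K(\lambda w)\}\asymp|\lambda w-\theta^*|^2=(\lambda-\sigma)^2+\lambda\sigma\delta^2.$$
Taking $\lambda=\sigma$ gives the lower bound. The upper bound follows from
$$\max_{\lambda>0}\frac{\zeta\sigma-c(\lambda-\sigma)^2}{\lambda}=2c\sigma\Big\{1-\sqrt{1-\zeta/(c\sigma)}\Big\}=\zeta+O(1/\sigma).$$

Now assume (A2). Let $S_w(u)=P_1\{w^T(X-\mu_1)>u\}$, so that $T(w)=S_w(-M(w))$. Put $T^\circ=S_{w^*}(-\zeta)$, which is at least $c$. For an isotropic Gaussian $Y$, the sets $\{w^TY>u\}$ and $\{w^{*T}Y>u\}$ differ with probability at most $C\delta$. The two-dimensional upper bound in (5) therefore gives $\sup_u|S_w(u)-S_{w^*}(u)|\le C\delta$. With (7), this yields
$$T(w)\ge T^\circ-C\sigma\delta^2-C\delta\ge T^\circ-C(\sigma\delta^2+1/\sigma).$$

If $\sigma\delta^2$ exceeds a large constant, (7) and Chebyshev's inequality give $T(w)\le T^\circ/2$. Otherwise, the density lower bound in (5) gives
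$$T(w)\le T^\circ-c\sigma\delta^2+C\delta+C/\sigma\le T^\circ-\tfrac c2\sigma\delta^2+C/\sigma .$$
Lemma 1 now gives $V^*=T^\circ+O(1/\sigma)$ and the lower bound in (8). It gives the upper bound when $\sigma\delta^2$ is below a small constant, since then $T(w)\ge\tau/2$. For larger $\sigma\delta^2$ the upper bound is trivial. ∎

## Appendix B (Proof of Theorem 1)

Conditions (A1), (A2′) and (A3) are in force.

**Lemma 3.** *Let $f$ be any nonconstant affine function, with unit slope $w$. Then*
$$\sigma|w-w^*|\le C(1+|m_0-\mu_1|).$$
*Moreover, $|m_1-\mu_1|\le C/\sqrt G$, and under (A2), $|m_1-\mu_1|\le C\sqrt{\log(e/G)}$.*

*Proof.* Let $P_\pi$ be the probability law proportional to $\pi\,dP_0$. Its mean is $m_0$. Because $\pi$ increases with $w^Tx$, we have $w^Tm_0\ge0$. We can therefore choose $\lambda\ge0$ with $w^T\nabla K(\lambda w)=w^Tm_0$.

For a unit vector $u\perp w$, put $Y=w^T\{X-\nabla K(\lambda w)\}$ and $Z=u^T\{X-\nabla K(\lambda w)\}$. The conditional law of $Z$ given $Y$ is the same under $P_\pi$ and $Q_{\lambda w}$. By (5), its density at $v$ is at most $Ce^{CY^2-cv^2}$. Hence $E(|Z|\mid Y)\le C(1+|Y|)$.

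Under $P_\pi$, the variable $Y$ has mean zero. Since $\pi$ is log-concave, the negative log-density of $Y$ has second derivative at least $1/B$. Its variance is therefore at most $B$ (Brascamp and Lieb, 1976). It follows that $|m_0-\nabla K(\lambda w)|\le C$. Strong convexity of $K$ then gives
$$\tfrac12\sigma|w-w^*|\le|\lambda w-\theta^*|\le C|\nabla K(\lambda w)-\mu_1|\le C(1+|m_0-\mu_1|).$$

The first bound on $m_1$ is the Cauchy–Schwarz inequality. For the second, let $W$ be any unit projection of $X-\mu_1$. For every $a>0$,
$$E_1\{(1-\pi)W\}/G\le a+E_1(|W|1\{|W|>a\})/G.$$
Take $a=C\sqrt{\log(e/G)}$ and use (5). ∎

**Lemma 4.** *Suppose $\Delta\le L^{7/8}$ and $P_0(w^TX>b)<8/r$. Then $b\ge t(w)-C(1+\Delta_+)/\sqrt L$. Under (A2), also*
$$P_1(w^TX<b)\ge G_0:=\exp\{-C(1+\Delta_+^2/L)\}.$$

*Proof.* Apply (6) with $s=-(2\Delta_++C_1)/\lambda$. For large $L$, we have $Cs^2\le\lambda|s|/2$. The lower bound in (6) is then at least $8e^{-L+\Delta_+}\ge8/r$ if $C_1$ is large enough. This proves the first claim. By (7), $w^T\mu_1-b\le C(1+\Delta_+/\sqrt L)$, so the second claim follows from (5). ∎

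### Proof of Theorem 1(a)

Because $P_0$ has full support, criterion (1) is coercive and strictly convex. Its minimizer has nonzero slope by (2), since $\mu_1\ne\mu_0$. Equation (2), Lemma 3 and (8) give $\operatorname{Reg}(w_r)\le C\log(e/G)/\sqrt L$.

The bound $C\varepsilon$ is trivial if $\Delta>L^{3/4}$. Otherwise, note that
$$P_0(f>0)\le2E_0\pi=2G/r<8/r.$$
Lemma 4 gives $G\ge P_1(f<0)/2\ge G_0/2$, which completes the proof. ∎

### Proof of Theorem 1(b)

*Uniform deviations.* Hats denote empirical quantities, and $e_k=d\log n/n_k$. We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Applied to intersections $H$ of two open or closed halfspaces, they give, with probability at least $1-1/(2n)$,
$$|\hat P_k(H)-P_k(H)|\le C\Big[\sqrt{e_k\min\{\hat P_k(H),P_k(H)\}}+e_k\Big]\tag{9}$$
for all $H$ and both $k$. By (5) and a union bound, with the same probability every observation lies within $R=C\sqrt{d\log n}$ of its class mean. We work on these two events.

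Let $\omega$ be $\pi$ or $1-\pi$ for any affine $f$. Put $\hat a=\hat E_k\omega$, and let $W$ be a unit projection of $X-\mu_k$. The function $\omega$ is a mixture of halfspace indicators. Clipping $W$ to $[-R,R]$ produces $-R+\int_{-R}^R1\{W>u\}\,du$, and changes $W$ by at most $n^{-2}$ in $L^1(P_k)$. For $\hat a\ge e_k$, (9) and Jensen's inequality therefore give
$$|\hat a-E_k\omega|\le C\sqrt{e_k\hat a},\qquad|\hat E_k(\omega W)-E_k(\omega W)|\le CR\sqrt{e_k\hat a}.$$
Consequently, whenever $n_k\hat a\ge Cd^2\log^2n$,
$$E_k\omega\ge\hat a/2,\qquad\Big|\frac{\hat E_k(\omega X)}{\hat E_k\omega}-\frac{E_k(\omega X)}{E_k\omega}\Big|\le1.\tag{10}$$

*The direction.* By Lemma 4, (9) and the sample-size condition, every nonzero affine $f$ satisfies
$$\hat P_0(f>0)\ge4/r\quad\text{or}\quad\hat P_1(f<0)\ge G_0/2.$$
The empirical criterion is therefore coercive, and a minimizer exists. Its score equation $\hat G=r\hat E_0\pi$ excludes the first alternative, so $\hat G\ge G_0/4$.

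We may now apply (10) with $\hat a=\hat G$ for cases and $\hat a=\hat G/r$ for controls. Since $\hat m_0=\hat m_1$, the population quantities at the fitted $f$ satisfy $|m_0-m_1|\le2$ and $G\ge G_0/8$. The slope is nonzero because $|\mu_1|\asymp\sqrt L$. Lemma 3 and (8) give $\operatorname{Reg}(\hat w_r)\le C\varepsilon$.

*The cutoff.* Write $w=\hat w_r$ and $h(t)=-\log P_0(w^TX>t)$. If $e^{-U}$ is the control density of $w^TX$, then $e^{-h(t)}=\int_0^\infty e^{-U(t+u)}du$. As in Appendix A, this implies $0\le h''\le B$.

By (9), each of $h(t_2)-\log(n_0/j)$ and $h(t_1)-\log\{n_0/(jJ)\}$ has absolute value at most $\log2$. Hence
$$\log(J/4)\le h(t_2)-h(t_1)\le\log(4J).$$
Convexity and (3) give $h(\hat t)\ge\log(1/F)$, which is the FPR bound.

Next, $F/4\le j/n_0\le e^{-L+\Delta_+}$, so $L/2\le h\le2L$ on $[t_1,t_2]$. On this interval, (5) gives $t\asymp\sqrt L$, and thus
$$h'(t)=\Big\{\int_0^\infty e^{U(t)-U(t+u)}du\Big\}^{-1}\asymp U'(t)\asymp\sqrt L .$$
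It follows that $t_2-t_1\asymp1$ and $0\le\hat t-t_2\le C(1+\Delta_+)/\sqrt L$. It also follows that $h'(t_2)\le\log(J/4)/(t_2-t_1)+C$. Taylor's theorem and (3) now give $h(\hat t)\le L+C(1+\Delta_+^2/L)$.

The upper bound in (6) yields $\hat t\le t(w)+C\varepsilon$. The TPR is thus at least $T(w)-C\varepsilon$. By Lemma 1 and the regret bound, this is at least $V^*-C\varepsilon$. ∎

### Proof of Theorem 1(c)

As in part (a), the minimizer has $P_0(f>0)<8/r$. Lemma 4 and $\Delta\le c\sqrt L$ give
$$P_1(f>0)\le T(w_r)+\tau/4\le1-\tau/4.$$
Thus $G\ge\tau/8$, and Lemma 3 gives $|w_r-w^*|\le C/\sigma$.

Put $Y=X-\mu_1$ and $T^\circ=P_1(w^{*T}Y+\zeta>0)$. For any unit vector $w$, write $w^TY=w^{*T}Y+\delta\xi$, where $E_1\xi^2\le B$. By (7) and the inequality $\delta\xi-c\sigma\delta^2\le C\xi^2/\sigma$,
$$w^TY+M(w)\le w^{*T}Y+\zeta+C(1+\xi^2)/\sigma .$$
For $w=w_r$, (7) also gives
$$w^TY+M(w)\ge w^{*T}Y+\zeta-C(1+\xi^2)/\sigma .$$

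By Markov's inequality, $C(1+\xi^2)/\sigma$ exceeds $\sigma^{-1/2}$ with probability at most $C\sigma^{-1/2}$. Since $w^{*T}Y$ has bounded density,
$$\sup_wT(w)\le T^\circ+C\sigma^{-1/2}\le T(w_r)+2C\sigma^{-1/2}.$$
Lemma 1 completes the proof. ∎

## Appendix C (Proof of Theorem 2)

We give the construction for $d=2$. For larger $d$, append independent standard normal markers to both classes. Put
$$t=\sqrt{2L},\qquad a=\Delta_0/(2t)\le t/4,\qquad\mu_1=(t,0),\qquad P_1=N(\mu_1,I).$$
Fix a smooth function $\chi$ supported in the unit disc, with $\chi(0)=0$, $\nabla\chi(0)=(0,c_0)$ for some $c_0>0$, and $\|\nabla^2\chi\|\le1-1/B$. Define
$$U_+(x)=\tfrac12|x|^2+a^2\chi\{(x-\mu_1)/a\},\qquad U_-(x_1,x_2)=U_+(x_1,-x_2).$$
Let $P_0^\pm$ have density proportional to $e^{-U_\pm}$. Conditions (A1) and (A2) hold. The quantities $\theta^*$, $\Lambda(\mu_1)$ and $M(w)$ are translation invariant, so we need not center the controls.

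*The reference directions are separated.* The tilt of $P_0^\pm$ by $\nabla U_\pm(\mu_1)=(t,\pm c_0a)$ has mode $\mu_1$, so its mean is within $C$ of $\mu_1$. Strong convexity of $K$ gives $\theta^*_\pm=(t,\pm c_0a)+O(1)$. Since $a$ exceeds a large constant,
$$|w^*_+-w^*_-|\ge c\Delta_0/L.\tag{11}$$

*Condition (A3) holds.* Gaussian comparison gives $K(\theta)=\sup_x\{\theta^Tx-U_\pm(x)\}+O(1)$, uniformly in $\theta$. Taking conjugates, $\Lambda(\mu_1)=L+O(1)$. Thus $\sigma\asymp\sqrt L$ and $\zeta\to0$, and (7) gives $\sup_wM(w)\to0$. Here $T(w)=\Phi\{M(w)\}$, so $V^*\to1/2$ by Lemma 1.

*The samples are nearly indistinguishable.* The two normalizing constants agree by symmetry. The densities therefore coincide outside the disc of radius $a$ about $\mu_1$. The tangent plane of $U_\pm$ at $(t-a,0)$ shows that, on this disc,
$$U_\pm\ge(t-a)^2/2\ge L-\Delta_0/2.$$
The total variation distance between the laws of the two samples is consequently at most
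$$Cn_0a^2e^{-L+\Delta_0/2}\le CLe^{-\Delta_0/2}\le1/3.$$

It follows that, under one of the two pairs, $\tilde w$ is at distance at least $|w_+^*-w_-^*|/2$ from the true $w^*$ with probability at least $1/3$. On that event, (8) and (11) give
$$\operatorname{Reg}(\tilde w)\ge c\min(1,L^{-3/2}\Delta_0^2)-C/\sqrt L .$$
The assumption on $\Delta_0$ absorbs the last term. ∎

## Appendix D (Proof of Theorem 3)

Choose coordinates with $\mu_0=0$ and $\Sigma_0=I$. The conditions then hold with $B^2$ in place of $B$. We have $\mu_1=\sigma w^*$, and Lemma 2 gives $\sigma=\sqrt{2L}+O(1)$. Put
$$s(w)=(w^T\Sigma_1w)^{1/2},\qquad s=s(w^*),\qquad\gamma=\Sigma_1w^*/s-sw^*.$$
Then $\gamma\perp w^*$, $|\gamma|^2=\rho$ and $\nu=s\sigma$.

Write the logistic fit as $f(x)=\lambda(w^Tx-b)$, with $w=w_r$, and let $z'=(w^T\mu_1-b)/s(w)$. For a standard logistic variable $\eta$,
$$G=E\,\Phi[-z'+\eta/\{\lambda s(w)\}].$$
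Holding $\lambda s(w)$ fixed, define $q=-\partial\log G/\partial z'$. This is positive, and it increases with $z'$ by log-concavity. Gaussian regression on $w^TX$ turns the equation $m_1=m_0$ into
$$\mu_1-q\Sigma_1w/s(w)=\lambda'w,\qquad\lambda'=\lambda\frac{E_0\{\pi(1-\pi)\}}{E_0\pi}\in(0,\lambda),\tag{12}$$
where the formula for $\lambda'$ follows from integration by parts. Since $\tfrac121\{f>0\}\le\pi\le e^{\lambda'(w^Tx-b)}$, the other score equation gives
$$\tfrac12\Phi(-b)\le G/r\le\exp(\lambda'^2/2-\lambda'b).\tag{13}$$

Finally, if $\lambda\ge\sigma/2$ and $|z'|=O(L^{1/4})$, then
$$q=\psi(z')\{1+o(1)\}.\tag{14}$$
Indeed, with $u=\eta/\{\lambda s(w)\}$, both $\phi(z'-u)/\phi(z')$ and $\Phi(-z'+u)/\Phi(-z')$ tend to one. By log-concavity, both are eventually bounded by $e^{|\eta|/2}$, so dominated convergence applies.

### Proof of Theorem 3(a)

Let $A=1+|\Delta|/\sqrt L=O(L^{1/4})$. Lemmas 3 and 4 give $G\ge e^{-CA^2}$, $q=O(A)$ and $|w-w^*|=O(A/\sigma)$. By (12), $\lambda'=\sigma+O(A)$, and $w$ is proportional to $w^*+v/\sigma$, where
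$$v\perp w^*,\qquad v=-q\gamma+O(A^2/\sigma).$$
Since $\sqrt{2\log r}=\sigma+O(A)$, (13) gives $b=\sqrt{2\log r}+O\{(A^2+\log L)/\sigma\}$. Define $t^\circ$ by $\Phi(-t^\circ)=e^{-L}V^*$, and put $z_0=(\sigma-t^\circ)/s=O(1)$. Then $t^\circ-b=\Delta/\sigma+o(A)$, so $z'=z_0+\Delta/\nu+o(A)$. As $\psi$ is Lipschitz, (14) yields
$$v=-\psi(z_0+\Delta/\nu)\,\gamma+o(A).\tag{15}$$

Now consider any unit vector $w$ proportional to $w^*+v/\sigma$, with $v\perp w^*$ and $|v|=O(A)$. By (7) and Lemma 1, $V(w)$ is bounded away from zero. The least feasible cutoff $t_w$ satisfies $\Phi(-t_w)=e^{-L}V(w)$. Hence, by (8),
$$t_w-t^\circ=O\{\operatorname{Reg}(w)/\sigma\}=O(A^2/\sigma^2).$$
We also have
$$w^T\mu_1=\sigma-\frac{|v|^2}{2\sigma}+O(A^4/\sigma^3),\qquad s(w)=s+\frac{\gamma^Tv}{\sigma}+O(A^2/\sigma^2).$$
Therefore
$$\Phi^{-1}\{V(w)\}=\frac{w^T\mu_1-t_w}{s(w)}=z_0+\frac{z_0^2\rho-|v+z_0\gamma|^2}{2\nu}+O(A^3/\sigma^2).\tag{16}$$

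By the lower bound in (8), the supremum defining $V^*$ may be restricted to $|v|\le C$. On that set, (16) holds with $A$ replaced by $1$, so $z=z_0+z_0^2\rho/(2\nu)+O(\sigma^{-2})$. Substituting this and (15) into (16) proves (4). ∎

### Proof of Theorem 3(b)

Suppose that $V(w_r)$ stays bounded away from zero along a subsequence. Lemma 1 and Chebyshev's inequality bound $M(w_r)$ from below, so (7) gives $|w_r-w^*|=O(L^{-1/4})$. Projecting (12) onto the orthogonal complement of $w_r$ gives
$$q\{\sqrt\rho+o(1)\}=O(L^{1/4}).$$
Thus $q=O(L^{1/4})$ and $\lambda\ge\lambda'=\sigma-O(L^{1/4})$.

Since $q$ increases with $z'$, applying (14) at a large multiple of $L^{1/4}$ shows that $z'\le O(L^{1/4})$. It follows that $b\ge\sigma-O(L^{1/4})$ and $G\ge\Phi(-z')/2\ge e^{-O(\sqrt L)}$. Finally, (13) gives
$$\log r\ge\log G+\lambda'b-\lambda'^2/2\ge L-O(L^{3/4}),$$
which contradicts $\Delta/L^{3/4}\to\infty$. ∎
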